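# Where Leave-One-Out Model Averaging Puts Its Weight in Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cost-sensitive support vector machines can be averaged with weights chosen by leave-one-out cross-validation. Existing theory concerns the first-order loss of the average. We ask where the weights go. When the minority class is rare, we show that the criterion charges each candidate a random penalty, and we find the joint limit law of these penalties and of the weights. Although they come from the same data, the penalties of the correct candidates are conditionally independent given one circular variable each. For Gaussian classes with $q$ relevant covariates, the noise in a penalty is about $\sqrt q$ times the price of one covariate. Hence, when $q$ grows after the sample size, the procedure ceases to average a fixed number of correct models and picks one of them uniformly at random. On a long nested path it retains $q^{1/2+o(1)}$ redundant covariates and incurs a regret of that order. A simple alternative criterion has logarithmic regret.

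*Key words and phrases:* Cross-validation, Hinge loss, Imbalanced data, Model averaging, Poisson hyperplane process.

## 1. Introduction

### 1.1 Model Averaging for Imbalanced Data

When one class is rare, a support vector machine (SVM) is commonly trained with a reduced cost on the other class. Chen et al. (2024) fit such a cost-sensitive SVM (CSSVM) on nested sets of covariates and combine the fits by minimizing a cost-sensitive leave-one-out criterion. Their main theorem says that the hinge loss of the average, divided by that of the best average, tends to one. Results of this type were given by Zou et al. (2023) for balanced data and by Lu and Su (2015) for quantile regression.

In fixed dimension, such a ratio cannot reveal how the weight is divided among the candidates that contain all relevant covariates, because all their averages have the same limiting loss. The strongest result on SVM weights known to us is that of Liu et al. (2026). For a smoothed hinge loss and multifold cross-validation, they show that the total weight of these correct candidates tends to one.

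For least squares, Liu (2015) and Zhang and Liu (2019) derived the limit law of leave-one-out weights. There, as for other smooth losses, the criterion behaves like the training loss plus a deterministic penalty, Takeuchi's trace (Stone, 1977a).

### 1.2 Leave-One-Out with a Non-smooth Loss

Deleting one observation is known to be delicate when the loss has a kink. The sample median is the classical example, both for cross-validation (Stone, 1977b) and for the jackknife (Efron, 1982; Shao and Wu, 1989). Koenker and Bassett (1978) studied a regression quantile through the observations it interpolates, and Knight (2008) found the limit law of their covariates. The determinant weighting and the local limit argument below descend from these two papers. Recently, Pintelas (2026) showed that non-smooth regression losses inflate the variance of multifold cross-validation when the dimension is proportional to the sample size.

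These works do not give the joint behavior of several leave-one-out criteria, which is what determines the weights. We make three contributions.

First, we find the joint limit of the leave-one-out penalties of nested CSSVMs, and from it the limit law of the weights. The minority proportion may vanish at any rate, provided that the minority sample size diverges.

Second, for Gaussian classes we prove a central limit theorem for the penalty as the dimension grows. It leads to the uniform lottery and the square-root overfitting described in the abstract.

Third, we give a criterion that removes this noise.

Section 2 describes the procedure and the limiting penalty, and Section 3 states the general results. Section 4 gives the alternative criterion, Section 5 treats Gaussian classes, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model Setup and the Limiting Penalty

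### 2.1 Averaging Cost-sensitive Support Vector Machines

We argue conditionally on the labels. There are $m=n_1$ observations with $y_i=1$ and law $P_+$, and $n_2$ with $y_i=-1$ and law $P_-$. All are independent, and $x_i=(1,\tilde x_i^T)^T\in\mathbb R^{p+1}$. Put $z_i=y_ix_i$. The cost $\psi_i$ is $1$ in the minority class and $\bar C_n=n_1/n_2$ in the majority class, as in the method $\mathrm{MASCV}_1$ of Chen et al. (2024). For $\beta=(\beta_0,\tilde\beta^T)^T$, define
$$\hat L(\beta)=\sum_i\psi_i(1-z_i^T\beta)_+,\qquad F(\beta)=\hat L(\beta)+\frac{\lambda_n}2\|\tilde\beta\|^2,\qquad L(\beta)=\frac{E\hat L(\beta)}m .$$

The candidates use fixed index sets $\emptyset\ne\mathcal I_1\subsetneq\dots\subsetneq\mathcal I_K=\{1,\dots,p\}$, of sizes $d_k$. Let $\mathcal V_k$ be the space of vectors supported on $\{0\}\cup\mathcal I_k$. On $\mathcal V_k$, let $\beta_k^*$ minimize $L$, let $\hat\beta_k$ minimize $F$, and let $\hat\beta_k^{-i}$ minimize $F$ without its $i$th loss term. Ties are broken by any measurable rule that ignores the order of the observations.

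For $w$ in the simplex, write $\hat\beta_w=\sum_kw_k\hat\beta_k$. The leave-one-out weight $\hat w$ minimizes
$$SCV_n(w)=\sum_i\psi_i\Big(1-z_i^T\sum_kw_k\hat\beta_k^{-i}\Big)_+ .$$
The penalty charged to candidate $k$ is
$$\hat\Pi_k=\sum_i\psi_i(1-z_i^T\hat\beta_k^{-i})_+-\hat L(\hat\beta_k).$$

### 2.2 The Limit Field

Deleting a minority observation moves a fit by order $1/m$. At that scale the minority observations act as isolated kinks, while the numerous, lightly weighted majority observations merge into a quadratic. We now define the resulting object.

Fix $k$, keep only its $d=d_k+1$ coordinates, and suppress the index. Let $e_0=(1,0,\dots,0)^T$, and let $\mathcal M=\{x:x^Te_0=x^T\beta^*=1\}$ be the minority margin. With $\delta$ the Dirac function, let $\nu(A)=E_+\{I(x\in A)\delta(1-x^T\beta^*)\}$, a finite measure on $\mathcal M$. Put
$$H_+=\int xx^Td\nu,\qquad H_-=E_-\{xx^T\delta(1+x^T\beta^*)\},\qquad H=H_++H_-,$$
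$$G=E_+\{xx^TI(x^T\beta^*<1)\},\qquad \Sigma=\mathrm{cov}_+\{xI(x^T\beta^*<1)\}.$$

Take three independent ingredients.

1. A Poisson process $\Xi$ on $\mathbb R\times\mathcal M$ with intensity $dt\,\nu(dx)$.
2. A matrix $X=(\xi_1,\dots,\xi_r)$ with a random number $r\ge1$ of columns, whose law on $\bigcup_r\mathcal M^r$ is
$$\frac{D(X)}{r!\det H}\,\nu^{\otimes r}(dX),\qquad D(X)=\left|\det\begin{pmatrix}H_-&X\\X^T&0\end{pmatrix}\right|.\tag{2.1}$$
3. Independent uniform variables $\alpha_1,\alpha_2,\dots$ on $(0,1)$.

Let $\gamma_{t,x}(u)$ equal $(x^Tu-t)_+$ if $t>0$ and $(t-x^Tu)_+$ otherwise, and let $\rho_\alpha(s)=s\{\alpha-I(s<0)\}$. Define
$$R(u)=\frac12u^TH_-u+\sum_{(t,x)\in\Xi}\gamma_{t,x}(u),\qquad \Phi(u)=R(u)+\sum_{j=1}^r\rho_{\alpha_j}(\xi_j^Tu).$$
The $\xi_j$ play the role of the minority observations lying exactly on the fitted margin, and the $\alpha_j$ that of their dual variables. We call $\theta=\sum_{j\le r}\alpha_j \bmod 1$ the *phase*. It is uniform and independent of $r$. The limiting penalty is
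$$\Pi=\int_{x^T\beta^*<1}x^TV(x)\,P_+(dx),\qquad V(g)=-\arg\min_u\{\Phi(u)+g^Tu\}.\tag{2.2}$$
We restore the index $k$ when needed.

## 3. Theoretical Properties

In this section $p$, $K$ and $P_\pm$ are fixed.

**Condition 1.** The class densities $f^\pm$ of $\tilde x$ are continuous and at most $Ce^{-\|\tilde x\|/C}$ for some $C$.

**Condition 2.** For each $k$, a minimizer $\beta_k^*$ exists and has nonzero slope. Moreover, $f^+$ is positive somewhere on $\{x^T\beta_k^*=1\}$, and $f^-$ is positive somewhere on $\{x^T\beta_k^*=-1\}$.

**Condition 3.** $m\to\infty$, $n_1/n_2\to0$ and $0\le\lambda_n=o(\sqrt m)$.

Under Conditions 1 and 2, $H_k$ is the Hessian of $L$ on $\mathcal V_k$ at $\beta_k^*$, as in Koo et al. (2008). It is positive definite, so $\beta_k^*$ is unique. Condition 2 holds when both densities are everywhere positive and the covariates of the first candidate have different means in the two classes. Indeed, $L$ is then coercive, and the origin minimizes it among zero slopes but is not stationary.

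With random labels, the sample size part of Condition 3 holds in probability whenever the minority probability satisfies $\pi_{1n}\to0$ and $n\pi_{1n}\to\infty$. This includes all strongly imbalanced data in the sense of Chen et al. (2024).

**Theorem 1.** *Under Conditions 1–3, $\hat\Pi_k\to\Pi_k$ in distribution for each $k$. The limit has unbounded support, and*
$$E\Pi_k=\mathrm{tr}(H_k^{-1}G_k).$$

Thus Takeuchi's trace survives only as the mean of the penalty. This would be harmless if the fluctuation were common to all candidates, since it would cancel in comparisons. The next theorem shows that it is not.

Let $k_0$ be the first index with $\beta_K^*\in\mathcal V_{k_0}$, and call the candidates $k\ge k_0$ *correct*. Pad each $H_k^{-1}$ with zeros. Put
$$Z_n=m^{-1/2}\sum_i\psi_iz_iI(z_i^T\beta_K^*<1),\qquad Z\sim N(0,\Sigma_K),\qquad A_k=Z^T(H_k^{-1}-H_{k-1}^{-1})Z\quad(k>k_0).$$

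**Theorem 2.** *Under Conditions 1–3, $(Z_n,\hat\Pi_{k_0},\dots,\hat\Pi_K)\to(Z,\Pi_{k_0},\dots,\Pi_K)$ in distribution, where the fields are coupled as follows. The phase $\theta_{k_0}$ is uniform and independent of $Z$, and*
$$\theta_k=\theta_{k-1}-A_k/4\pmod 1,\qquad k>k_0.\tag{3.1}$$
*Given $Z$ and the phases, the fields $\Phi_k$ are independent, and each has its conditional law given $\theta_k$ from Section 2.2. In particular, $Z,r_{k_0},\dots,r_K$ are independent.*

**Remark 1.** Relation (3.1) comes from duality. When $\lambda_n=0$, the minority dual variables sum to half the training loss, and those off the margin are integers. The training losses of consecutive correct candidates differ by $A_k/2$ in the limit.

For a weight vector supported on the correct candidates, let $W_k=\sum_{l\ge k}w_l$ and
$$\mathcal C(w)=\sum_{k>k_0}\Big(\frac12W_k^2-W_k\Big)A_k+\sum_{k\ge k_0}w_k\Pi_k,\qquad \mathrm{Reg}(w)=\frac12\sum_{k>k_0}W_k^2A_k.\tag{3.2}$$
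Since every $A_k$ is positive almost surely, $\mathcal C$ has a unique minimizer $w^*$.

**Theorem 3.** *Under Conditions 1–3, jointly in distribution,*
$$\hat w\to w^*,\qquad m\{L(\hat\beta_{\hat w})-L(\hat\beta_{k_0})\}\to\mathrm{Reg}(w^*).$$

**Remark 2.** For $k_0\le k<l$,
$$\frac{\partial\mathcal C}{\partial w_l}-\frac{\partial\mathcal C}{\partial w_k}=\Pi_l-\Pi_k-\sum_{k<i\le l}(1-W_i)A_i.\tag{3.3}$$
Only coordinates with the smallest partial derivative can carry weight. Hence a correct candidate receives no weight whenever a larger candidate draws a smaller penalty.

## 4. Implementation

The noise arises because one deletion probes too few kinks. A perturbation $\sqrt m$ times larger averages over many of them. Perturbations of this kind are familiar in variance estimation for non-smooth estimating equations (Huang, 2002).

Let $\hat G_k$ be the minority sample average of $xx^TI(x^T\hat\beta_k<1)$ in the coordinates of candidate $k$. For each column $g_j$ of $\hat G_k^{1/2}$, let $\hat\beta_k^{[j]}$ minimize $F(\beta)+\sqrt m\,g_j^T\beta$ over $\mathcal V_k$. Set
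$$\hat T_k=\sqrt m\sum_jg_j^T(\hat\beta_k-\hat\beta_k^{[j]}),$$
with $\hat T_k=0$ if some minimizer does not exist. Let $\hat w^\circ$ minimize $\hat L(\hat\beta_w)+\sum_kw_k\hat T_k$. This takes $d_k+1$ refits of candidate $k$ and one linear program for the weights.

**Proposition 1.** *Under Conditions 1–3, $\hat T_k\to E\Pi_k$ in probability. Theorem 3 holds for $\hat w^\circ$, with limit the minimizer $w^\circ$ of $\mathcal C$ after each $\Pi_k$ is replaced by $E\Pi_k$.*

## 5. Analysis of Gaussian Classes

Let $\tilde x\sim N(\pm\mu,\Omega)$, the family used in the simulations of Chen et al. (2024). Candidate $k$ uses the first $k$ covariates, for $1\le k\le K=q+J$. Suppose that $\mu_1\ne0$ and that the last nonzero entry of $\Omega^{-1}\mu$ is the $q$th. Then Conditions 1 and 2 hold, $k_0=q$, and the last $J$ covariates are redundant.

Put $\Delta=(\mu^T\Omega^{-1}\mu)^{1/2}$. Let $s_0>0$ solve $E\{sI(s<s_0)\}=0$ for $s\sim N(\Delta,1)$, and let $\sigma^2=1/(2s_0\Delta)$. Then
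$$E\Pi_{k+1}-E\Pi_k=\sigma^2,\qquad k\ge q,$$
so $\sigma^2$ is the mean price of one covariate. We study the limit objects of Section 3 as $q\to\infty$ with $\Delta$ fixed.

**Theorem 4.** *Let $J$ be fixed. The variables*
$$\frac{\Pi_{q+j}-\sigma^2q}{\sigma^2\sqrt q},\qquad j=0,\dots,J,$$
*converge jointly to independent standard normals. With probability tending to one, $w^*$ puts all its weight on the correct candidate with the largest $r_k$. Each correct candidate is chosen with probability tending to $1/(J+1)$.*

The differences in training loss therefore become irrelevant. By contrast, the law of $(w_q^\circ,\dots,w^\circ_{q+J})$ does not depend on $q$. On a long path the mean price eventually overcomes the noise, and the next theorem says where.

**Theorem 5.** *Let $\sqrt q\le J\le q$ and $0<\epsilon<1/2$.*

*(i) With probability tending to one, $w^*_{q+j}=0$ for all $0\le j\le q^{1/2-\epsilon}$. Also, $\sum_{j>q^{1/2+\epsilon}}w^*_{q+j}\to0$ in probability.*

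*(ii) With probability tending to one, $\mathrm{Reg}(w^*)\ge q^{1/2-\epsilon}$. Also, $\mathrm{Reg}(w^*)=O_p(\sqrt{q\log q})$.*

*(iii) For all $q,J\ge1$, $E\,\mathrm{Reg}(w^\circ)\le C\sigma^2\log(J+1)$, with $C$ absolute.*

**Remark 3.** These results are compatible with first-order optimality, since regret is measured in units of $1/m$. On that scale the estimation error of the smallest correct candidate is itself of order $q$. The noise dominates the choice among correct candidates, but it does not dominate the total loss.

## 6. Conclusion

For CSSVMs with a rare minority class, leave-one-out cross-validation acts as an information criterion whose penalty is drawn almost independently for each correct candidate. We obtained the resulting law of the weights and, for Gaussian classes, the exact exponent of the overfitting it causes.

In Section 5 the sample size grows before the dimension, and we do not give a rate at which they may grow together. We have not treated a fixed minority proportion, the cost $(n_1/n_2)^{1/2}$, or an ordering of the covariates learned from the same sample.

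## Supplementary Material

Let $\mathcal K$ be the Polish space of finite convex functions on $\mathbb R^d$ that vanish at $0$, under locally uniform convergence. Write $\phi+g$ for $u\mapsto\phi(u)+g^Tu$, and $\tau_u\phi=\phi(u+\cdot)-\phi(u)$. If $\phi$ has a unique minimizer $a(\phi)$, let $c(\phi)=\tau_{a(\phi)}\phi$. Put $T_g\phi=c(\phi+g)$.

We use three standard facts (Rockafellar, 1970; Pollard, 1991). Pointwise convergence of convex functions, surely or in probability, is locally uniform. Gradients converge wherever they all exist. Minimizers converge when the limit has exactly one.

Parts A–C concern one candidate. The constant $C$ may change from line to line.

### Part A. The Limit Field

Put $e=(e_0+\beta^*)/2$ and $\Gamma=\{g:g^Te_0=g^T\beta^*\in\mathbb Z\}$. Any nonempty relatively open subset of $\mathcal M$ generates the group $\Gamma$. We have $x^Te=1$ on $\mathcal M$, and the majority margin spans $e^\perp$, so $\ker H_-=\mathbb Re$. At points of differentiability,
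$$\nabla R(u)\in H_-u+\Gamma,\qquad e^T\nabla\Phi(u)=\theta\pmod1.\tag{A.1}$$
Thus $\theta$ is a function of $\Phi$. So is $r=\dim\partial\Phi(0)$.

If $H_-$ is replaced by a positive definite $B$, then $D(X)=\det B\det(X^TB^{-1}X)$. By the Cauchy–Binet formula, $\int\det(X^TB^{-1}X)\,d\nu^{\otimes r}/r!$ is the $r$th elementary symmetric function of the eigenvalues of $B^{-1}H_+$. Letting $B\downarrow H_-$ gives
$$\sum_{r\ge0}\frac{\kappa^r}{r!}\int D\,d\nu^{\otimes r}=\det(H_-+\kappa H_+).\tag{A.2}$$
The term $r=0$ vanishes, so (2.1) is a probability law.

We have $ER(u)=u^THu/2$ and $\mathrm{var}\,R(u)\le C\|u\|^3$. Hence $s^{-2}R(su)\to u^THu/2$ in probability as $s\to\infty$, and almost surely along powers of two. The same holds for $\Phi$. Both fields are therefore superlinear, and their convex conjugates are finite and differentiable almost everywhere. In particular, $R+g$ has a unique minimizer for almost every $g$.

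Finally, $R^u=\tau_uR-\nabla R(u)$ is obtained by moving each point $(t,x)$ to $(t-x^Tu,x)$. It has the law of $R$.

**Lemma A.** *(i) For measurable $f\ge0$,*
$$\int Ef\{a(R+g),c(R+g)\}\,dg=\det H\int Ef(u,\Phi)\,du.$$

*(ii) For each $g$, $\Phi+g$ has almost surely a unique minimizer, $T_g\Phi$ has the law of $\Phi$, and $E\,g^TV(g)=g^TH^{-1}g$.*

*(iii) If $h$ is bounded and $h(T_g\Phi)=h(\Phi)$ almost surely for each $g\in\Gamma$, then $h(\Phi)$ is almost surely a function of $\theta$.*

*Proof.* (i) Classify the minimizer by the finite set of hyperplanes $\{x^Tu=t\}$ that contain it. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) turns the sum over sets of size $r$ into an integral over $r$ added points, against $dt\,\nu^{\otimes r}(dX)/r!$.

Fix $X$ and $\Xi$, and let $u$ lie on no hyperplane of $\Xi$. Then $u$ lies on all the added hyperplanes and minimizes the augmented function exactly when, for some $\alpha\in[0,1]^r$,
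$$t=X^Tu,\qquad g=-\nabla R(u)+\sum_j\xi_j\{\alpha_j-I(t_j>0)\}.$$
The map $(u,\alpha)\mapsto(g,t)$ is piecewise affine with absolute Jacobian $D(X)$. If $D(X)=0$, its image is null.

Otherwise $r\ge1$ and $X$ has full column rank. The augmented function recentered at $u$ is $R^u+\sum_j\rho_{\alpha_j}(\xi_j^T\cdot)$. For $\alpha\in(0,1)^r$ it is positive away from $0$, because $\ker H_-=\mathbb Re$ and $\xi_1^Te=1$. Thus the minimizer is unique and the map is injective. Changing variables proves (i).

(ii) For almost every $g'$, the function $c(R+g')+g$ has a unique minimizer, and (i) transfers this to $\Phi+g$. Next apply (i) to $f(u,\phi)=\chi(u)h(\phi)$, where $\chi$ is a probability density, and shift the integration variable on the left by $g$. A second use of (i) gives
$$Eh(\Phi)=E\int\chi\{u-V(g)\}\,h(T_g\Phi)\,du=Eh(T_g\Phi).$$
It follows that the nonnegative sequence $g^T\{V(jg)-V((j-1)g)\}$, $j\ge1$, is stationary. Its averages $g^TV(Ng)/N$ converge in probability to $g^TH^{-1}g$, by the scaling limit of $\Phi$. Birkhoff's theorem identifies this constant as the mean.

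(iii) Regard $h_R(g)=h\{c(R+g)\}$ as a random element of $L^1_{\rm loc}(\mathbb R^d)$. By (i), it is almost surely invariant under a countable dense subgroup of $\Gamma$. By continuity of translations, it is invariant under all of $\Gamma$. Since $c(R+g)=c\{R^u+\nabla R(u)+g\}$, (A.1) gives
$$h_R=h_{R^u}(\cdot+H_-u)\quad\text{almost surely, for each }u.$$
For $u=e$, this says that $h_R$ is invariant under the unit shift of $\Xi$ in $t$, which is ergodic. So $h_R$ is nonrandom. It is then invariant under $\Gamma+\mathrm{range}(H_-)=\{g:g^Te\in\mathbb Z\}$. Hence it depends only on $g^Te\bmod1$, which is the phase of $c(R+g)$. Now use (i) again. ∎

### Part B. The Objective near Its Minimizer

For $b\in\mathbb R^d$, put $\beta=\beta^*+b/\sqrt m$, $g_b=\nabla F(\beta)$ and $t_i=m(1-z_i^T\beta)$. Define
$$R_b(u)=m\{F(\beta+u/m)-F(\beta)\}-g_b^Tu=\sum_i\psi_i\gamma_{t_i,z_i}(u)+\frac{\lambda_n\|\tilde u\|^2}{2m}.$$
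Integrate along a coordinate in which $\beta^*$ has nonzero slope. Condition 1 then gives, uniformly for bounded $b$ and $\|u\|=O(\sqrt m)$,
$$ER_b(u)=\tfrac12u^THu+o(\|u\|^2),\qquad \mathrm{var}\,R_b(u)\le C\|u\|^3.\tag{B.1}$$
For fixed $u$, the majority part has mean tending to $u^TH_-u/2$ and variance $O(\bar C_n)$. The minority points $(t_i,x_i)$ converge to $\Xi$ on each set $\{|t|\le s\|x\|\}$, which has finite intensity. Thus $R_b\to R$ in distribution in $\mathcal K$.

Applying (B.1) to $R_0(\sqrt m\,b)/m$ gives, locally uniformly in $b$,
$$\hat L(\beta^*+b/\sqrt m)-\hat L(\beta^*)=\tfrac12b^THb-Z_n^Tb+o_p(1),\tag{B.2}$$
and likewise for $F$. Here $Z_n$ is the score of the present candidate. It has mean zero and its majority part has variance $O(\bar C_n)$, so $Z_n\to Z\sim N(0,\Sigma)$. Consequently $\hat b=\sqrt m(\hat\beta-\beta^*)=H^{-1}Z_n+o_p(1)$.

By Condition 2, $P_+$ charges both sides of the margin. Hence $\Sigma$ is positive definite. Also, the characteristic function of $\zeta=xI(x^T\beta^*<1)$ has modulus below one on $([-\pi,\pi]\times\mathbb R^{d-1})\setminus\{0\}$. Let $\varphi$ be the $N(0,\Sigma)$ density.

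**Lemma B.1.** *Let $S_n$ be a sum of $m(1+o(1))$ independent copies of a vector $\zeta_n\in\mathbb Z\times\mathbb R^{d-1}$, where $\zeta_n\to\zeta$ in distribution with bounded third moments. For continuous, compactly supported $h$, uniformly in $y\in\mathbb R^d$,*
$$m^{d/2}Eh(y-S_n)=\varphi\Big(\frac{y-ES_n}{\sqrt m}\Big)\bar h(y_0)+o(1),\qquad \bar h(s)=\sum_{j\in\mathbb Z}\int h(s+j,v)\,dv.$$

*Proof.* We follow the classical argument (Breiman, 1968, Chapter 10). It suffices to treat sequences $y$ along which the factor $\varphi(\cdot)$ and the fractional part of $y_0$ converge. Absorbing the latter into $h$, assume $y_0\in\mathbb Z$.

On each compact subset of $[-\pi,\pi]\times\mathbb R^{d-1}$, the characteristic function of $\zeta_n$ is eventually bounded in modulus by $e^{-\|s\|^2/C}$. Fourier inversion and dominated convergence prove the assertion for integrable functions on $\mathbb Z\times\mathbb R^{d-1}$ with compactly supported Fourier transform. Apply this to $h_0(v)e^{is^Tv}$, where $h_0$ is a strictly positive function of that kind. Lévy's continuity theorem gives weak convergence of the measures weighted by $h_0$. Test them against $h/h_0$. ∎

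Define $\Phi_n(u)=m\{F(\hat\beta+u/m)-F(\hat\beta)\}$.

**Lemma B.2.** *(i) $(\hat b,\Phi_n)\to(H^{-1}Z,\Phi)$ in distribution, with $Z$ and $\Phi$ independent.*

*(ii) There is $B_n=O_p(1)$ such that, with probability tending to one, every minimizer of $\Phi_n+g$ has norm at most $B_n(1+\|g\|)$, for all $\|g\|\le(\log m)^2$.*

*Proof. Step 1: the gradient is locally uniform and independent of the kinks.* We claim that
$$m^{d/2}\int h_1(b)E\{h_2(g_b)h_3(R_b)\}\,db\to\int h_1(b)\varphi(Hb)\,db\int h_2(g)\,dg\;Eh_3(R).\tag{B.3}$$
Here $h_1,h_2$ are continuous with compact support, and $h_3$ is a bounded Lipschitz function of the restriction to a fixed ball. These products determine weak convergence once $(b,g)$ is cut off to a compact set.

Let $\ell=(\log m)^3$. Let $\mathcal G_b$ be generated by the majority sample and by the indices and values of the minority points with $|t_i|\le\ell\|x_i\|$. It determines $R_b$ on the ball of radius $\ell$. The number of these minority points is binomial with mean $O(\ell)$, so it exceeds $m^{1/4}$ with probability $o(m^{-d})$. Off that event, Lemma B.1 applies to the remaining minority points and gives, uniformly,
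$$m^{d/2}E\{h_2(g_b)\mid\mathcal G_b\}=\varphi\{m^{-1/2}E(g_b\mid\mathcal G_b)\}\,\bar h_2(\bar C_nN_b)+o(1).\tag{B.4}$$
Here $N_b$ counts the majority points with positive loss at $\beta$.

The argument of $\varphi$ has mean $Hb+o(1)$ and variance $O(\bar C_n+\ell/m)$. The majority part of $R_b$ may be replaced by its deterministic limit, after which $R_b$ is independent of $N_b$. It remains to show that $\bar C_nN_b\bmod1$ is equidistributed on average over $b$.

For an integer $j\ne0$, put $\phi_j(b)=E\exp(2\pi ij\bar C_nN_b)$. Shifting $b$ by $se_0/\sqrt m$ changes $\bar C_nN_b$ by $s\,e_0^TH_-e_0+o_p(1)$. Choose $s$ to make this $1/(2j)$. Then $\phi_j(b+se_0/\sqrt m)=-\phi_j(b)+o(1)$. Translation invariance of $db$ forces $\int h\phi_j\to0$ for every continuous, compactly supported $h$. Weyl's criterion and $\int_0^1\bar h_2=\int h_2$ prove (B.3).

*Step 2: recentering.* Let $\chi$ be a continuous probability density supported in the unit ball. The vector $\hat u_b=\sqrt m(\hat b-b)$ minimizes $R_b+g_b$, and $m^{d/2}\int\chi(\hat u_b)\,db=1$. For bounded continuous $f\ge0$, therefore,
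$$Ef(\hat b,\Phi_n)=m^{d/2}\int E\Big[\chi(\hat u_b)\,f\big\{b+\hat u_b/\sqrt m,\ \tau_{\hat u_b}(R_b+g_b)\big\}\Big]db.\tag{B.5}$$
The integrand converges along any sequence on which $(b,g_b,R_b)$ tends to a point $(b,g,R)$ such that $R+g$ has a unique minimizer. Insert a cutoff in $(b,g)$, apply (B.3), and let the cutoff increase to one. With Lemma A(i), this gives
$$\liminf Ef(\hat b,\Phi_n)\ge\det H\int\varphi(Hb)Ef(b,\Phi)\,db=Ef(H^{-1}Z,\Phi).$$
The same inequality for $\sup f-f$ proves (i).

*Step 3: growth.* There are $c_0>0$ and finitely many points in the ball of radius two with the following property. Any convex function within $c_0$ of $u^THu/2$ at those points exceeds $c_0$ on the unit sphere.

Let $\mathcal E_{b,s}\in\mathcal G_b$ be the event that $R_b(u)\ge c_0\|u\|^2$ whenever $\|u\|$ is a power of two in $[s,\ell]$. By (B.1), Chebyshev's inequality and a geometric sum, $P(\mathcal E_{b,s}^c)\le C/s$.

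Take $f=1$ in (B.5). For large $M$, Step 2 shows that the region $\|b\|,\|g_b\|\le M$ eventually contributes at least $1-\epsilon$. By (B.4), its part outside $\mathcal E_{b,s}$ contributes at most $C_M/s+o(1)$. So, for large $s$, with probability eventually at least $1-2\epsilon$, some $b$ satisfies $\|\hat u_b\|\le1$, $\|g_b\|\le M$ and $\mathcal E_{b,s}$.

For this $b$, the convex function $R_b+g_b+g$ is zero at the origin. It is positive on the first dyadic sphere whose radius exceeds $\max\{s,(M+\|g\|)/c_0\}$, and this radius is eventually below $\ell$. Its minimizers lie inside that sphere, which proves (ii). ∎

### Part C. Proof of Theorem 1

Let $g_i=\psi_iz_iI(z_i^T\hat\beta^{-i}<1)$. The vector $\hat\beta^{-i}$ minimizes both the deleted objective and $\psi_i(1-z_i^T\beta)_++g_i^T\beta$. It therefore minimizes their sum $F+g_i$.

Condition 1 gives $\max_i\psi_i\|x_i\|=O_p(\log m)$, since $\bar C_n\log n_2\le\log m$ eventually. Put $v_i=m(\hat\beta-\hat\beta^{-i})$. By Lemma B.2(ii), with probability tending to one,
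$$\|v_i\|\le2B_n\|x_i\|\ \text{ for all }i,\qquad\text{and}\qquad\max_i\|v_i\|=O_p(\log m).\tag{C.1}$$

Let $\mathcal S=\{i:|1-z_i^T\beta^*|\le m^{-1/4}\|x_i\|\}$. Then $m^{-1}\sum_{\mathcal S}\psi_i\|x_i\|^2\to0$ in probability. For $i\notin\mathcal S$, the $i$th loss is affine on the ball of radius $m^{-1/4}$ about $\beta^*$, which contains all the fits. Hence
$$\hat\Pi=\frac1m\sum_{i\notin\mathcal S}\psi_iI(z_i^T\beta^*<1)\,z_i^Tv_i+o_p(1),\tag{C.2}$$
and in each retained term $-v_i$ minimizes $\Phi_n+\psi_iz_i$. By (C.1), the terms with $\|x_i\|>M$ are uniformly negligible in probability as $M\to\infty$.

Use a representation in which $\Phi_n\to\Phi$ and the minority empirical measure tends to $P_+$, almost surely. For majority points with $\|x_i\|\le M$, the tilts tend to zero uniformly, and so do the $v_i$. By Lemma A(ii) and Fubini's theorem, $\Phi+x$ has a unique minimizer for $P_+$-almost every $x$. At such $x$, minimizers of $\Phi_n+x_n$ tend to $-V(x)$ whenever $x_n\to x$. The extended continuous mapping theorem now shows that (C.2) tends to (2.2). This convergence is joint with any variables that converge jointly with $\Phi_n$.

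Lemma A(ii) gives the mean. For the support, note that $x^TV(x)\ge-\min(\Phi+x)\ge0$. For any $s>0$, with positive probability, $\Xi$ has no point with $|t|\le s$ and $\sum_j(1-\alpha_j)\le1/4$. Evaluating $\Phi+x$ at $-se$ then gives $x^TV(x)\ge s/2$ whenever $3/4<x^Te<1$. These $x$ form a subset of $\{x^T\beta^*<1\}$ with positive $P_+$-measure. ∎

### Part D. Proof of Theorem 2

In Parts D and E, unindexed symbols refer to candidate $K$, and $b_k=H_k^{-1}Z$. For correct $k$, the matrix $H_k$ is a submatrix of $H$, and $\hat b_k=H_k^{-1}Z_n+o_p(1)$. By Lemma B.2, $(Z_n,\Phi_{k_0,n},\dots,\Phi_{K,n})$ is tight. We identify an arbitrary subsequential limit, after which Part C gives the theorem.

*Step 1: the phases.* Wherever $F$ is differentiable, direct calculation gives
$$\tfrac12(e_0+\beta)^T\nabla F(\beta)=\tfrac12\{\hat L(\beta)+\lambda_n\|\tilde\beta\|^2\}-\#\{i:y_i=1,\ x_i^T\beta<1\}.$$
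Apply this within $\mathcal V_k$ at $\beta=\hat\beta_k+u/m$, for almost every $u$. Convergence of gradients and (A.1) show that $\theta_k$ is the limit modulo one of $\{\hat L(\hat\beta_k)+\lambda_n\|\tilde\beta^*\|^2\}/2$. By (B.2), $\hat L(\hat\beta_k)-\hat L(\hat\beta_{k-1})\to-A_k/2$, which proves (3.1). By Lemma B.2(i), $\theta_K$ is uniform and independent of $Z$. The same then holds for $\theta_{k_0}$.

*Step 2: moving one observation.* Fix $x^\circ\in\mathcal M$ at which $f^+$ is positive. For real $t$, let
$$\mathcal A_t=\{x:\|x-x^\circ\|\le1/\log m,\ |\sqrt m(1-x^T\beta^*)-t|\le1/\log m\}.$$
Then $mP_+(\mathcal A_t)\to\infty$. Draw one minority observation from $P_+(\cdot\mid\mathcal A_t)$ instead of $P_+$. The likelihood ratio of the unordered sample is the count in $\mathcal A_t$ divided by its mean, which tends to one in $L^2$. So the limit law is unchanged.

Do this for $t<t'$, using the same remaining observations. The two scores differ by $o(1)$. Within any $O(1/m)$ neighborhood of the first sample's $\hat\beta_l$, with probability tending to one, the two objectives differ by an affine function. Its gradient tends to $-x^\circ I(t<x^{\circ T}b_l<t')$, restricted to $\mathcal V_l$. Here we used that $x^{\circ T}b_l$ has no atoms. By Lemma A(ii), the limit law is therefore invariant under applying $T_{-x^\circ}$ to exactly those $\Phi_l$ with $x^{\circ T}b_l\in(t,t')$.

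*Step 3: isolating one candidate.* For correct $k<l$, the symmetric matrix $B=H_l^{-1}-H_k^{-1}$ is nonzero, and its range is $H$-orthogonal to $\mathcal V_k$. It cannot vanish on $\mathcal M$. Otherwise its range would be spanned by $e_0-\beta^*$, which belongs to $\mathcal V_k$.

Hence, for $x^\circ$ in a nonempty relatively open subset of $\mathcal M$ where $f^+>0$, the numbers $x^{\circ T}b_l$ are almost surely distinct. Fix $k$. Partition the values of $Z$, up to a null set, according to the first rational interval that contains $x^{\circ T}b_k$ and no other $x^{\circ T}b_l$. Step 2 applies on each piece, since it leaves $Z$ fixed. Thus the limit law is invariant under $T_{-x^\circ}$ acting on $\Phi_k$ alone. The tilts with this property form a group, so they include all of $\Gamma_k$.

*Step 4: conditional independence.* Let $Y$ be a bounded function of $Z$ and the other fields, and write $h(\Phi_k)=E(Y\mid\Phi_k)$. For $g\in\Gamma_k$, Step 3 gives $h(T_g\Phi_k)=E(Y\mid T_g\Phi_k)$. This equals $h(\Phi_k)$, because $T_{-g}$ inverts $T_g$. By Lemma A(iii), $h(\Phi_k)$ is a function of $\theta_k$. Hence, given $\theta_k$, the field $\Phi_k$ is independent of $Z$ and all the other fields. As this holds for each $k$, the joint law is as stated. ∎

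### Part E. Proofs of Theorem 3 and Proposition 1

By (C.1), $SCV_n(w)=\hat L(\hat\beta_w)+O_p(1)$ uniformly in $w$. Comparison with candidate $K$ gives $\hat L(\hat\beta_{\hat w})\le\hat L(\beta^*)+O_p(1)$. Convexity and (B.2) then give $\hat\beta_{\hat w}-\beta^*=O_p(m^{-1/2})$. If $k_0>1$, some nonzero coordinate of $\beta^*$ is absent from all earlier candidates. Looking at that coordinate shows that $\sum_{k<k_0}\hat w_k=O_p(m^{-1/2})$.

Consider weights with $\sum_{k<k_0}w_k\le M/\sqrt m$. Let $w'$ be the renormalized weights of the correct candidates, and put
$$b=\sum_{k\ge k_0}w_k'H_k^{-1}Z_n,\qquad \delta_w=\sqrt m\sum_{k<k_0}w_k(\hat\beta_k-\beta^*)\in\mathcal V_{k_0}.$$
Then $\sqrt m(\hat\beta_w-\beta^*)=b+\delta_w+o_p(1)$ and $\delta_w^T(Hb-Z_n)=0$. Expansion (B.2) and the linearization leading to (C.2) give, uniformly over these weights,
$$SCV_n(w)-\hat L(\beta^*)=\tfrac12b^THb-Z_n^Tb+\sum_{k\ge k_0}w_k'\hat\Pi_k+\tfrac12\delta_w^TH\delta_w+o_p(1).$$
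Comparing $\hat w$ with $\hat w'$ shows that $\delta_{\hat w}\to0$. It also shows that $\hat w'$ minimizes the first three terms up to $o_p(1)$.

The vector $b_{k_0}$ and the increments $b_k-b_{k-1}$ are $H$-orthogonal, and the increments have squared $H$-norms $A_k$. By Theorem 2, the first three terms converge to $\mathcal C(w')$ plus a term free of $w'$. The argmin theorem gives $\hat w\to w^*$. Taylor expansion of $L$ at $\beta^*$ gives the regret.

For Proposition 1, $\hat G_k\to G_k$ in probability. Adding $g_j^Tb$ to (B.2) gives $\sqrt m(\hat\beta_k-\hat\beta_k^{[j]})=H_k^{-1}g_j+o_p(1)$. Hence $\hat T_k\to\mathrm{tr}(H_k^{-1}G_k)$, and the preceding argument applies with $\hat T_k$ in place of $\hat\Pi_k$. ∎

### Part F. Proofs of Theorems 4 and 5

The construction in Section 2.2 is equivariant under invertible linear maps. Put $s=\mu^T\Omega^{-1}\tilde x/\Delta\sim N(\pm\Delta,1)$. By Gram–Schmidt, we may take every correct candidate $k$ to use $(1,s,\eta_1,\dots,\eta_{k-1})$. In both classes the $\eta_j$ are independent standard normals, independent of $s$. The gradient of $L$ vanishes when $x^T\beta^*=s/s_0$.

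Let $f_0$ be the density of $s/s_0$ at $1$ under $P_+$. The equation defining $s_0$ gives $P_+(s<s_0)/f_0=2\sigma^2$. Replace $(1,s)$ by $(\omega,1-\omega)$, where $\omega=(1+s/s_0)/2$. Then $\nu$ is $f_0$ times the law of $(1,0,\eta)$, and
$$H_+=f_0\,\mathrm{diag}(1,0,I_{k-1}),\qquad H_-=f_0\,\mathrm{diag}(0,1,I_{k-1}).$$
It follows that $E\Pi_{k+1}-E\Pi_k=\sigma^2$, and that the $A_{q+j}/\sigma^2$ are independent $\chi_1^2$ variables.

For $1\le\kappa\le2$, let $\mathbb P_\kappa$ be the law of the construction with $\nu$ replaced by $\kappa\nu$ and $H_-$ unchanged. Lemma A applies to it, and $\mathbb P_1$ is the law of interest. By (A.2), under $\mathbb P_\kappa$,
$$r\sim1+\mathrm{Bin}\{k-1,\kappa/(1+\kappa)\}.$$
Draw $x$ from $P_+(\cdot\mid\omega<1)$, independently of the field. Put $r(x)=\dim\partial(T_x\Phi)(0)$ and $\bar r=E\{r(x)\mid\Phi\}$. By Lemma A(ii), $r(x)$ has the law of $r$. Constants below depend only on $\Delta$.

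**Lemma F.** *Under $\mathbb P_1$, as $k\to\infty$, the following hold.*

*(i) $\Pi=2\sigma^2(k-\bar r)+\varepsilon$, where $E|\varepsilon|+E\{\min(\varepsilon,0)^2\}\le C$.*

*(ii) $E|\bar r-r|=o(\sqrt k)$.*

*(iii) $P(\bar r-Er>y)\le e^{-2y^2/k}$ for $y>0$.*

*(iv) For fixed $\zeta>0$ and all phases outside a set of measure $o(1)$,*
$$P\big\{\bar r-k/2\ge(1-o(1))(\zeta k\log k/2)^{1/2}\mid\theta\big\}\ge k^{-\zeta-o(1)}.$$

*Proof.* (i) Split $V=(V_1,V_2,V_3)$ according to the three blocks. The second coordinate of the field separates, and $V_2(x)=(1-\omega)/f_0$ contributes a constant to $\Pi$. We drop it and write tilts as $(\omega,\eta)$. The following bounds hold under every $\mathbb P_\kappa$.

Strong convexity in the third block gives
$$f_0\|V_3(g)-V_3(g')\|^2\le(g-g')^T\{V(g)-V(g')\}.$$
So $V_3$ is everywhere single-valued and is Lipschitz in $\eta$. Lemma A(ii) gives
$$E\|V_3(x)\|^2\le Ck,\qquad E\|V_3(t,0)\|^2\le t^2/f_0^2.\tag{F.1}$$

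Near the origin, $T_x\Phi$ is the quadratic plus $r(x)$ terms $\rho_{\alpha_j}$, with linearly independent normals and $0<\alpha_j<1$. Under a small further tilt $(0,\eta')$, the minimizer stays on all these hyperplanes, since the Lagrange multipliers are $O(\|\eta'\|)$. Their intersection projects injectively onto a subspace of the third block, of dimension $k-r(x)$. Hence $f_0\,\partial V_3/\partial\eta$ is the orthogonal projection onto that subspace. Gaussian integration by parts (Stein, 1981) gives
$$\int_{\omega<1}\eta^TV_3\,dP_+=2\sigma^2(k-\bar r).$$

It remains to bound $\omega V_1$. The convex function $\Psi(g)=-\min(\Phi+g)$ has subgradient $V(g)$, and $0\le\Psi(g)\le g^TV(g)$. For real $t$,
$$tV_1(\omega,\eta)\ge\Psi(\omega,\eta)-\Psi(\omega-t,\eta)\ge-\Psi(\omega-t,0)+I_t,$$
$$I_t=\int_0^1\eta^T\{V_3(\omega,v\eta)-V_3(\omega-t,v\eta)\}\,dv.$$
Given $(\omega,\eta,v)$, the difference in braces has the law of $V_3(t,0)$, by Lemma A(ii). Thus $E(I_t^2\mid\omega)\le t^2/f_0^2$ by (F.1). Also $E\{\Psi(\omega-t,0)\mid\omega\}\le(\omega-t)^2/f_0$. Taking $t=\pm1$ gives
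$$E(|V_1(x)|\mid\omega)\le C(1+\omega^2).\tag{F.2}$$
Taking $t=\omega$ gives $\omega V_1\ge I_\omega$. These two bounds prove (i).

*A change of measure.* Let $\kappa=1+h/\sqrt k$ with $1\le h=O(\sqrt{\log k})$. Put $\Lambda=\kappa^r/E\kappa^r$ and $\mathbb Q=\Lambda\cdot\mathbb P_1$. Under $\mathbb Q$, the matrix $X$ has its $\mathbb P_\kappa$ law, while $\Xi$ keeps its original intensity. We claim that
$$\text{the laws of }r(x)\text{ under }\mathbb Q\text{ and }\mathbb P_\kappa\text{ differ by }O(hk^{-1/8})\text{ in total variation.}\tag{F.3}$$

Let $T=k^{3/4}$. By Pinsker's inequality, raising the intensity on $\{|t|\le T\}$ by the factor $\kappa$ costs $O\{(\kappa-1)\sqrt T\}=O(hk^{-1/8})$. To reach $\mathbb P_\kappa$, add independent points of intensity $(\kappa-1)\,dt\,\nu(d\xi)$ on $\{|t|>T\}$.

Call an added point active unless its function $\gamma_{t,\xi}$ vanishes near the final minimizer $-V(x)$. Inserting a point with $|t|>|\xi^TV(x)|$ into a field leaves the minimizer unchanged, and that point is inactive. By the Mecke formula, the expected number of active added points is at most
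$$2(\kappa-1)E_\kappa\int(|\xi^TV(x)|-T)_+\,\nu(d\xi)\le2(\kappa-1)f_0\,E_\kappa\Big(|V_1|+\frac{\|V_3\|^2}{4T}\Big).$$
This is $O(hk^{-1/4})$ by (F.1) and (F.2). If no added point is active, the two fields agree near the minimizer and give the same $r(x)$. This proves (F.3).

(ii) We use a Neyman–Pearson argument. Take $h=1$ and $c=k/2+y\sqrt k$ with $y$ fixed. Let $A=\{r>c\}$ and $B=\{r(x)>c\}$. Then $\mathbb P_1(A)=\mathbb P_1(B)$, and $\mathbb Q(A)=\mathbb Q(B)+o(1)$ by (F.3). With $\Lambda_c=\kappa^c/E\kappa^r$,
$$E(I_{A\triangle B}|\Lambda-\Lambda_c|)=E\{(I_A-I_B)(\Lambda-\Lambda_c)\}\to0.$$
Now $\Lambda$ has a lognormal limit and $\Lambda_c$ converges, so $\mathbb P_1(A\triangle B)\to0$ for every $y$. Since $r$ and $r(x)$ have a common mean and variance at most $k/4$, it follows that $E|r(x)-r|=o(\sqrt k)$. Jensen's inequality gives (ii).

(iii) By Jensen's inequality, the moment generating function of $\bar r$ is at most that of $r$. Apply Hoeffding's bound.

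(iv) Take $h^2=8\zeta\log k$ and $M=k/2+h\sqrt k/4$. Under $\mathbb P_\kappa$, we have $E|r-M|\le C\sqrt k$. Also $E\Lambda^2\le e^{h^2/4}$. By the Cauchy–Schwarz and Hoeffding inequalities, $\mathbb Q(|r(x)-k/2|>\sqrt k\log k)$ is smaller than any power of $1/k$. Together with (F.3), this gives $E_{\mathbb Q}|r(x)-M|\le C\sqrt k$.

Hence $\mathcal E=\{|r-M|\le\sqrt{hk},\ |\bar r-M|\le\sqrt{hk}\}$ has $\mathbb Q$-probability tending to one. On $\mathcal E$,
$$\log\Lambda=(r-Er)\log\kappa-(k-1)\log\cosh(\tfrac12\log\kappa)=(1+o(1))h^2/8.$$
The phase is uniform under both laws, so $\mathbb Q(\mathcal E\mid\theta)\le k^{\zeta+o(1)}\mathbb P_1(\mathcal E\mid\theta)$. The left side exceeds $1/2$ outside a set of phases of measure $o(1)$. ∎

*Proof of Theorem 4.* By Lemma F(i) and (ii), $\Pi_k=2\sigma^2(k-r_k)+o_p(\sqrt q)$. By Theorem 2, the binomial variables $r_k-1$ are independent, which gives the joint normal limit. The gaps between penalties are therefore of exact order $\sqrt q$ in probability, whereas $\sum_kA_k=O_p(1)$. By (3.3), with probability tending to one, only the candidate with the smallest penalty carries weight. It is the one with the largest $r_k$, and its index is asymptotically uniform. ∎

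*Proof of Theorem 5.* Write $S_j=\sum_{i\le j}A_{q+i}/\sigma^2$ and $Y_j=\bar r_{q+j}-(q+j)/2$. By Lemma F(i),
$$\Pi_{q+j}=\sigma^2(q+j)-2\sigma^2Y_j+\varepsilon_{q+j}.\tag{F.4}$$
Uniformly over $j\le\sqrt q$, this is $\sigma^2q-2\sigma^2Y_j+O_p(\sqrt q)$.

Fix $0<\zeta_1<\zeta_2<\zeta_3<1/2$. Lemma F(iii) and a union bound give, with probability tending to one,
$$\max_{j\le q^{\zeta_1}}Y_j\le(\zeta_2q\log q/2)^{1/2}.$$
Each phase is uniform. By Markov's inequality, with probability tending to one, at least half of the candidates $q+j$ with $j\le\sqrt q$ have phases for which Lemma F(iv) holds with $\zeta_3$. Their fields are conditionally independent by Theorem 2. Since $q^{1/2-\zeta_3-o(1)}\to\infty$, with probability tending to one,
$$\max_{j\le\sqrt q}Y_j\ge(1-o(1))(\zeta_3q\log q/2)^{1/2}.$$

So some later candidate has a smaller penalty than all those with $j\le q^{\zeta_1}$. By Remark 2, these receive zero weight. Consequently $\mathrm{Reg}(w^*)\ge\sigma^2S_{\lfloor q^{\zeta_1}\rfloor}/2$. Taking $\zeta_1>1/2-\epsilon$ proves the first assertions of (i) and (ii).

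Comparing $\mathcal C(w^*)$ with its value at candidate $q$ gives
$$\mathrm{Reg}(w^*)\le\max_{0\le j\le J}\{\sigma^2S_j-(\Pi_{q+j}-\Pi_q)\}.$$
Substitute (F.4). Kolmogorov's inequality gives $\max_j|S_j-j|=O_p(\sqrt q)$. Lemma F(iii) bounds $\max_jY_j$ above by $O_p(\sqrt{q\log q})$. The second moment bound in Lemma F(i) bounds $\max_j(-\varepsilon_{q+j})$ above by $O_p(\sqrt q)$. Since $Y_0$ and $\varepsilon_q$ are $O_p(\sqrt q)$, this completes (ii).

Monotonicity of the $W_k$ gives $\sigma^2S_j(W^*_{q+j})^2\le2\,\mathrm{Reg}(w^*)$. Taking the first $j>q^{1/2+\epsilon}$, if there is one, completes (i).

For (iii), suppose $W^\circ_{q+j}>0$. Let $q+l$ be the first index at least $q+j$ with positive weight. Then $W_i^\circ\ge W^\circ_{q+j}$ for all $i\le q+l$. Relation (3.3), with mean penalties and candidates $q$ and $q+l$, gives $l\le(1-W^\circ_{q+j})S_l$. Hence
$$W^\circ_{q+j}\le\sup_{l\ge j}|S_l/l-1|.$$
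The averages $S_l/l$ form a reverse martingale, so Doob's inequality gives $E(W^\circ_{q+j})^4\le C/j^2$. By the Cauchy–Schwarz inequality, $E\{(W^\circ_{q+j})^2A_{q+j}\}\le C\sigma^2/j$. Sum over $j$. ∎
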